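# How Many Examples Must a Resilient Distributed Booster Discard?

Claude

*Autonomous unpublished manuscript*

## Abstract

Filmus, Mehalel and Moran made distributed boosting resilient to noise. Their protocol discards hard examples, finds a majority vote with margin 1/3 on the rest, and stores the discarded examples in a lookup table. If some hypothesis makes only $\mathit{OPT}$ errors, then discarding $\mathit{OPT}$ examples is enough in principle. We determine how close a communication-efficient protocol can come to this.

For every margin $\theta$ there is a sharp threshold at $\frac{1+\theta}{1-\theta}\cdot\mathit{OPT}$ discarded examples. Every larger factor is achievable efficiently, and every smaller factor requires communication exponential in $\mathit{OPT}$. At margin 1/3 the threshold factor is 2. We also show that a vote with at most $\mathit{OPT}$ errors, and no lookup table, can be found efficiently. The best margin that can then be guaranteed is $\Theta(1/\sqrt{\mathit{OPT}})$.

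## 1. Introduction

Consider a sample of $m$ labelled examples from a domain of size $n$, split among $k$ players, and a class $\mathcal H$ of VC dimension $d$. If the sample is realizable, distributed boosting finds a consistent classifier using $\mathsf{poly}(d,k,\log n,\log m)$ bits (Balcan et al., 2012; Daumé et al., 2012). This classifier is a vote of hypotheses from $\mathcal H$, and it has a constant *margin*: on every example, a clear majority of the voters is right. Margins are the basis of a standard explanation of why boosting generalizes (Schapire et al., 1998).

Filmus, Mehalel and Moran (2022) extended this approach to samples on which the best hypothesis makes $\mathit{OPT}$ errors. Whenever boosting gets stuck, their protocol discards a small non-realizable subsample and starts over. It ends with a vote that has margin 1/3 on all but $O(kd\cdot\mathit{OPT})$ examples, and it memorizes these exceptions.

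An ideal resilient booster would give up on only $\mathit{OPT}$ examples, and would then have nothing to memorize. A suitable vote always exists, namely the best hypothesis itself. We ask whether the players can find one.

**Main result.** They cannot, and the obstacle has an exact location. Suppose that a protocol must output a vote with margin $\theta$ on all but $c\cdot\mathit{OPT}$ examples, and let
$$c^*(\theta)=\frac{1+\theta}{1-\theta}.$$
If $c>c^*(\theta)$, then $\mathsf{poly}(d,k,\log n,\log m)$ bits suffice (Theorem 2.2). If $c<c^*(\theta)$, then $n^{\Omega(1)}$ bits may be needed, even when $k$ is constant and $\mathit{OPT}$, $d$ and $\log m$ are all $O(\log n)$ (Theorem 2.3). For such parameters, the protocol of Filmus et al. has polylogarithmic cost. Thus their $O(kd\cdot\mathit{OPT})$ exceptions can be reduced to $(2+\alpha)\mathit{OPT}$ for every $\alpha>0$, but not to $(2-\alpha)\mathit{OPT}$.

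**Margins versus memorization.** The threshold suggests that the lookup table can be removed if the margin is allowed to shrink. This is indeed possible, at the communication cost of Filmus et al. up to logarithmic factors (Theorem 2.5). We also find how much the margin must shrink. Under the promise $\mathit{OPT}\le T$, polynomial communication achieves margin $\theta$ on all but $\mathit{OPT}$ examples if and only if $\theta=O(1/\sqrt T)$ (Theorem 2.6).

**Paper organization.** Section 2 presents the model, the results and related work, and Section 3 collects standard tools. The protocols appear in Section 4 and the lower bounds in Section 5. Section 6 lists open questions.

## 2. Model and results

### 2.1 Model

We use the model of Filmus et al. There are $k$ players, each connected to a center that has no input. All parties know a domain $U$ of size $n$ and a class $\mathcal H\subseteq\{\pm1\}^U$ of VC dimension $d$. We assume $n,|\mathcal H|\ge2$. A sample $S=\langle S_i\rangle_{i=1}^k$ of at most $m$ examples is distributed adversarially. Repeated examples count as distinct elements of $S$.

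For $P\subseteq S$, let $E_P(h)$ be the number of examples in $P$ that $h$ misclassifies. Let $\mathit{OPT}=\min_{h\in\mathcal H}E_S(h)$.

A *vote* is a probability distribution $\nu$ on $\mathcal H$. It classifies by the sign of $F_\nu=\sum_h\nu(h)h$. For an example $z=(x,y)$, put
$$e_\nu(z)=\Pr_{h\sim\nu}[h(x)\ne y],\qquad E_P(\nu)=\sum_{z\in P}e_\nu(z).$$
The *margin* of $\nu$ on $z$ is $yF_\nu(x)=1-2e_\nu(z)$. For $\theta\in(0,1)$, we call $z$ a *$\theta$-outlier* if its margin is less than $\theta$, that is, if $e_\nu(z)>(1-\theta)/2$. Let $E^\theta_S(\nu)$ be the number of $\theta$-outliers in $S$.

**Definition 2.1.** A protocol is a *$(\theta,c)$-booster* for $\mathcal H$ if, on every input $S$, with probability at least 2/3 all parties output the same vote $\nu$ and $E_S^\theta(\nu)\le c\cdot\mathit{OPT}$. It is a booster *under the promise $\mathit{OPT}\le T$* if this is required only for inputs satisfying the promise.

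Two remarks clarify the scope of the results.

1. **Only communication is counted.** Local computation is unrestricted. Our protocols are deterministic, and our lower bounds allow public randomness.
2. **Efficiency is uniform over classes.** We ask for one polynomial bound that holds for all classes, as in Theorem 4.1 of Filmus et al. Our hard classes depend on $T$, and their VC dimension may grow with $T$.

### 2.2 Results

In the first two theorems, hidden constants depend on $\theta$ and $c$.

**Theorem 2.2 (Positive Result).** *Let $\theta\in(0,1)$ and $c>c^*(\theta)$. Every class has a deterministic $(\theta,c)$-booster that communicates $O\big(kd\log n\,(d\log n+\log m)\big)$ bits. No promise on $\mathit{OPT}$ is needed.*

**Theorem 2.3 (Negative Result).** *Let $\theta\in(0,1)$ and $1\le c<c^*(\theta)$. There is a number of players $k$ such that the following holds for all large $T$. For some class $\mathcal H$ and sample size $m$, with $d,\log m=O(T)$ and $\log n=\Theta(T)$, every $(\theta,c)$-booster under the promise $\mathit{OPT}\le T$ communicates $2^{\Omega(T)}$ bits.*

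The hard class is closed under negation, so allowing negative weights in the vote does not help. Moreover, it is already hard to decide what to discard.

**Corollary 2.4.** *Theorem 2.3 also holds for protocols in which the players only have to mark at most $c\cdot\mathit{OPT}$ of their examples, in such a way that some vote has margin at least $\theta$ on every unmarked example.*

A successful run of the boosting routine of Filmus et al. produces margin 1/3. The corollary, with $c<2$, therefore applies to every rule for removing examples before such a run.

We next turn to $c=1$, where the vote alone makes at most $\mathit{OPT}$ errors.

**Theorem 2.5 (No Memorization).** *For every class there is a deterministic protocol, oblivious to $\mathit{OPT}$, that outputs a vote with margin at least $\frac1{5(\mathit{OPT}+1)}$ on all but at most $\mathit{OPT}$ examples. It communicates $O\big(kd(\mathit{OPT}+1)\log^2n\,\log^2(\mathit{OPT}+2)\big)$ bits.*

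**Theorem 2.6 (The Optimal Margin).** *Let $\theta\in(0,1/3]$ and $T\ge4$, and consider $(\theta,1)$-boosters under the promise $\mathit{OPT}\le T$.*

1. *Every class has a deterministic booster whose cost is*
$$O(kdT^{5/2}\log^2n)\cdot(1/\theta)^{O(\theta^2T)}.$$
2. *For $k=2$, there are a class and a sample size with $d,\log n,\log m=O(T)$ for which every booster has cost*
$$\Omega\Big(\max\big\{2^{\theta^2T/6},\ T^{\theta\sqrt T/8}\big\}\Big)-O(1).$$

*All hidden constants are absolute.*

The upper bound is polynomial when $\theta=O(1/\sqrt T)$, and the lower bound is superpolynomial when $\theta=\omega(1/\sqrt T)$. Beyond this threshold, the exponent $\theta^2T$ is tight up to a factor of $O(\log(1/\theta))$.

### 2.3 Related work

Kane et al. (2019) used set disjointness to prove lower bounds for proper learning and for agnostic learning. Filmus et al. (2022) adapted the agnostic bound to obtain $\Omega(\mathit{OPT})$. The hardness of proper learning already occurs on realizable samples, where boosting finds large-margin votes, so it does not transfer to our problem. Agnostic lower bounds that apply to arbitrary classifiers cannot exceed the upper bound of Filmus et al., which is linear in $\mathit{OPT}$. Our reductions follow Kane et al. in letting each player rule out individual hypotheses. The new step is to show that mixing the excluded hypotheses does not help.

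Balcan et al. (2012) and Chen, Balcan and Chau (2016) gave protocols with $O(\mathit{OPT})$ errors. The latter is based on smooth boosting, which gives each example probability at most $1/B$, so that the best hypothesis has weighted error at most $\mathit{OPT}/B$. For margin $\theta$, this argument needs $B\ge\frac2{1-\theta}\mathit{OPT}=(c^*(\theta)+1)\mathit{OPT}$. Filmus et al. asked whether factors of at most 2 are possible for ordinary classification errors. Taking a small $\theta$ in Theorem 2.2 gives every factor above 1 as a by-product.

Soft margins in centralized boosting were studied by Warmuth, Glocer and Rätsch (2007) and by Shalev-Shwartz and Singer (2010). Hanneke, Livni and Moran (2021) studied nearly unanimous votes in realizable online learning. Our subroutine Collect is a halving algorithm in a similar spirit.

Lemma 4.3 adapts the partition argument for cover-free families (Erdős, Frankl and Füredi, 1985; Füredi, 1996). Representing codewords by their graphs, as in Section 5.2, goes back to Kautz and Singleton (1964).

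## 3. Preliminaries

By the Sauer–Shelah lemma, $\ln|\mathcal H|=O(d\log n)$. We write $\delta_h$ for the vote concentrated on $h$. For a function $\ell$ on $\mathcal H$, we write $\ell(\nu)=\mathbb E_{h\sim\nu}\,\ell(h)$.

**Multiplicative weights.** The following is immediate from the regret bound $\epsilon^{-1}\ln|\mathcal H|+\epsilon J/8$ for $J$ rounds of exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

**Theorem 3.1.** *Let $\epsilon\in(0,1)$ and $J=\lceil2\epsilon^{-2}\ln|\mathcal H|\rceil$. Given $\ell_1,\dots,\ell_J\colon\mathcal H\to[0,1]$, define $\nu_j(h)\propto\exp(-\epsilon\sum_{i<j}\ell_i(h))$. For every vote $\nu^*$ there is a round $j\le J$ with $\ell_j(\nu_j)\le\ell_j(\nu^*)+\epsilon$.*

**Sketches.** An *$\epsilon$-sketch* of a nonempty $P\subseteq S$ is a function $\ell\colon\mathcal H\to[0,1]$ satisfying $\big|\ell(h)-E_P(h)/|P|\big|\le\epsilon$ for all $h$.

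Every distribution on examples has an *$\epsilon$-approximation*: a sample of size $O(d/\epsilon^2)$ that preserves the loss of every hypothesis up to $\epsilon$ (Vapnik and Chervonenkis, 1971; Talagrand, 1994). Suppose that each player knows her part of $P$. She sends its size and an $(\epsilon/2)$-approximation of it, and the center broadcasts an $(\epsilon/2)$-approximation of the weighted mixture. The parties thereby agree on an $\epsilon$-sketch using $O(k(d\epsilon^{-2}\log n+\log m))$ bits.

**Communication complexity.** In $k$-party disjointness, player $i$ holds $X_i\subseteq[N]$. In a *yes* instance the sets have a common element. In a *no* instance they are pairwise disjoint.

**Theorem 3.2** (Gronemeier, 2009; Jayram, 2009; for $k=2$, Kalyanasundaram and Schnitger, 1992). *Distinguishing yes instances from no instances with error at most 1/3 requires $\Omega(N/k)$ bits, even with public randomness and when all messages are visible to all players.*

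## 4. Resilient voting protocols

The protocols combine one hypothesis $h$ with a vote $\nu$. The vote is almost unanimously right outside a small set $P$. The hypothesis is chosen to do well on $P$, and it receives as much weight as $\nu$ can outvote elsewhere. In particular, the players never have to check $h$ outside $P$.

**Lemma 4.1.** *Let $0<\rho\le(1-\theta)/2$, and put*
$$\lambda=\frac{1-\theta}2-\rho,\qquad\kappa=\frac{1+\theta+2\rho}{1-\theta}.$$
*Suppose that $e_\nu(z)\le\rho$ for all $z\in S\setminus P$. Let $Q=\{z\in P:e_\nu(z)\le1/\kappa\}$ and $\nu^h=\lambda\delta_h+(1-\lambda)\nu$. Then for every $h\in\mathcal H$,*
$$E_S^\theta(\nu^h)\le\kappa E_P(\nu)+\Big(E_Q(h)-\min_{g\in\mathcal H}E_Q(g)\Big).$$

*Proof.* If $z\notin P$, then $e_{\nu^h}(z)\le\lambda+\rho=(1-\theta)/2$. If $z\in Q$ and $h$ is right on $z$, then $e_{\nu^h}(z)\le(1-\lambda)/\kappa=(1-\theta)/2$. Hence
$$E_S^\theta(\nu^h)\le|P\setminus Q|+E_Q(h).$$
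The claim follows since $|P\setminus Q|\le\kappa E_{P\setminus Q}(\nu)$ and $\min_gE_Q(g)\le E_Q(\nu)\le\kappa E_Q(\nu)$. ∎

### 4.1 Above the threshold

Write $c=(1+\alpha)c^*(\theta)$, where we may assume $\alpha\le1$. Set $\rho=\alpha(1-\theta)/10$ and $\epsilon=\alpha\rho/20$. With these values, $\kappa=c^*(\theta)+\alpha/5$.

> **Outvote: a booster for factors above the threshold**
>
> **Input:** A distributed sample $S$. **Output:** A vote.
>
> 1. For $j=1,\dots,J=\lceil2\epsilon^{-2}\ln|\mathcal H|\rceil$:
>    - (a) Let $\nu_j(h)\propto\exp(-\epsilon\sum_{i<j}\ell_i(h))$.
>    - (b) Let $P_j=\{z\in S:e_{\nu_j}(z)>\rho\}$. If $P_j$ is empty, output $\nu_j$ and stop.
>    - (c) Agree on an $\epsilon$-sketch $\ell_j$ of $P_j$.
>    - (d) Let $Q_j=\{z\in P_j:e_{\nu_j}(z)\le1/\kappa\}$. Agree on an $\epsilon$-sketch of $Q_j$, and let $h_j$ minimize it. If $Q_j$ is empty, take any fixed $h_j$.
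>    - (e) Count the $\theta$-outliers of $\nu_j^{h_j}$.
> 2. Output the vote $\nu_j^{h_j}$ with the fewest $\theta$-outliers.

*Proof of Theorem 2.2.*

**Correctness.** A vote output in step 1(b) has no outliers, so suppose that all $J$ rounds take place. Apply Theorem 3.1 with $\nu^*=\delta_{h^*}$, where $h^*$ is an optimal hypothesis. For the resulting round $j$, the sketch guarantee gives
$$E_{P_j}(\nu_j)\le E_{P_j}(h^*)+3\epsilon|P_j|\le\mathit{OPT}+3\epsilon|P_j|.$$
The definition of $P_j$ implies $|P_j|\le E_{P_j}(\nu_j)/\rho$. Therefore $E_{P_j}(\nu_j)\le\mathit{OPT}/(1-0.15\alpha)$.

The hypothesis $h_j$ minimizes $E_{Q_j}$ up to an additive error of $2\epsilon|Q_j|\le0.1\alpha E_{P_j}(\nu_j)$. By Lemma 4.1,
$$E_S^\theta(\nu_j^{h_j})\le\frac{c^*(\theta)+0.3\alpha}{1-0.15\alpha}\,\mathit{OPT}\le(1+\alpha)c^*(\theta)\,\mathit{OPT}.$$

**Communication.** All parties know $\nu_j$, so each player knows her parts of $P_j$ and $Q_j$. A round costs $O(k(d\log n+\log m))$ bits, and there are $O(d\log n)$ rounds. ∎

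### 4.2 Giving up only OPT examples

For $c=1$, the players build the set $P$ explicitly.

> **Collect: publishing disputed examples**
>
> **Input:** A distributed sample $S$, an integer $t\ge0$, and thresholds $\rho_0,\dots,\rho_t\in(0,1)$.
>
> Start with $P=\emptyset$ and repeat:
>
> 1. Let $s=\min_hE_P(h)$. If $s>t$, abort.
> 2. Let $\nu$ be uniform on $V=\{h:E_P(h)=s\}$.
> 3. If some $z\in S\setminus P$ has $e_\nu(z)>\rho_s$, broadcast one such example and add it to $P$. Otherwise return $(P,s,\nu)$.

**Observation 4.2.** *Throughout Collect we have $s\le\mathit{OPT}$, so it aborts only if $\mathit{OPT}>t$. It communicates $O\big(kd\log^2n\cdot\sum_{s=0}^t1/\rho_s\big)$ bits.*

*Proof.* The first claim holds because $P\subseteq S$. When $z$ is added, either all of $V$ errs on it and $s$ increases, or $s$ is unchanged and $|V|$ is multiplied by at most $1-\rho_s$. Thus at most $1+\rho_s^{-1}\ln|\mathcal H|$ examples are added for each value of $s$. Each costs $O(k\log n)$ bits. ∎

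*Proof of Theorem 2.5.* For a guess $t$, run Collect with $\rho_s=\frac{t+1-s}{5(t+1)}$. This costs $O(kd(t+1)\log(t+2)\log^2n)$ bits.

Suppose that it returns $(P,s,\nu)$. Apply Lemma 4.1 with $\theta=\rho=\rho_s\le1/5$, and with $h$ minimizing $E_Q$. All parties know $Q$, so no further communication is needed. We have $E_P(\nu)=s$ and $\kappa=\frac{1+3\rho_s}{1-\rho_s}\le1+5\rho_s$. The number of outliers is therefore at most
$$\kappa s\le s+\frac s{t+1}(t+1-s)<t+1.$$
So the vote has margin at least $\frac1{5(t+1)}$ on all but at most $t$ examples.

Try $t=0,1,2,4,\dots$ until a run returns. Then use bisection to find a guess $t$ whose run returns, such that either $t=0$ or the run for $t-1$ aborts. By Observation 4.2, $t\le\mathit{OPT}$. This takes $O(\log(\mathit{OPT}+2))$ runs, with guesses at most $2\,\mathit{OPT}$. ∎

To obtain larger margins, we reweight $\nu$ so that it supports the chosen hypothesis on every example of $P$ on which that hypothesis is right.

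**Lemma 4.3.** *Let $r\ge2$ be an integer, $b=\lceil4T/r^2\rceil$ and $M=\sum_{i\le b}\binom{2T}i$. If $E_P(\nu)\le T$, then there are a hypothesis $h_0$ in the support of $\nu$ and a vote $\nu'$ such that:*

1. *$\nu'(h)\le2M\nu(h)$ for every $h$.*
2. *$e_{\nu'}(z)\le1-\frac1{2r}$ for every $z\in P$ on which $h_0$ is right.*

*Proof.* Let $Z=\{z\in P:e_\nu(z)>1-1/r\}$. Since $r\ge2$, we have $|Z|\le2T$. Let $R(h)$ be the set of examples in $Z$ on which $h$ is right, and draw $h\sim\nu$. Then $\mathbb E|R(h)|\le2T/r$. By Markov's inequality, $|R(h)|\le4T/r\le rb$ with probability at least 1/2.

Call $Y\subseteq Z$ *rare* if $|Y|\le b$ and $\Pr[Y\subseteq R(h)]<1/(2M)$. There are at most $M$ rare sets, so $R(h)$ contains one with probability less than 1/2. Hence there is an $h_0$ in the support such that $|R(h_0)|\le rb$ and $R(h_0)$ contains no rare set.

Partition $R(h_0)$ into sets $Y_1,\dots,Y_r$ of size at most $b$, some possibly empty. Let $\nu_j$ be $\nu$ conditioned on $Y_j\subseteq R(h)$, and put
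$$\nu'=\frac12\nu+\frac1{2r}\sum_{j=1}^r\nu_j.$$
No $Y_j$ is rare, which gives the first property.

Now let $h_0$ be right on $z\in P$. If $z\notin Z$, then $\nu$ is right on $z$ with probability at least $1/r$. Otherwise $z$ lies in some $Y_j$, and $\nu_j$ is right on $z$ with probability 1. In both cases $\nu'$ is right with probability at least $1/(2r)$. ∎

*Proof of Theorem 2.6(1).* First suppose that $\theta\le1/16$. Let
$$r=\min\big\{\lfloor1/(8\theta)\rfloor,\ \lceil2\sqrt T\rceil\big\}\ge2.$$
Run Collect with $t=T$ and all thresholds equal to $\rho=1/(32rM)$. Under the promise it returns some $(P,s,\nu)$. Take $h_0$ and $\nu'$ from Lemma 4.3, and output
$$\mu=\Big(\frac12-\frac1{8r}\Big)\delta_{h_0}+\Big(\frac12+\frac1{8r}\Big)\nu'.$$

**Correctness.** If $z\notin P$, then
$$e_\mu(z)\le\frac12-\frac1{8r}+2M\rho=\frac12-\frac1{16r}.$$
If $z\in P$ and $h_0$ is right on $z$, then
$$e_\mu(z)\le\Big(\frac12+\frac1{8r}\Big)\Big(1-\frac1{2r}\Big)\le\frac12-\frac1{8r}.$$
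In both cases the margin is at least $1/(8r)\ge\theta$. Only $E_P(h_0)=s\le\mathit{OPT}$ examples remain.

**Communication.** The cost is $O(kdTrM\log^2n)$, and $r=O(\sqrt T)$. If $r=\lceil2\sqrt T\rceil$, then $b=1$ and $M=2T+1$. Otherwise $1/(16\theta)\le r\le2\sqrt T$, and
$$M\le(2eT/b)^b\le(er^2/2)^{1+4T/r^2}\le2eT\cdot(1/\theta)^{2048\,\theta^2T}.$$
Both cases give the stated bound.

**Larger margins.** For $1/16<\theta\le1/3$, run Collect with $t=T$ and all thresholds equal to $3^{-T-1}$. The cost is $O(kdT3^T\log^2n)$, which is within the stated bound.

Choose an inclusion-maximal $Y\subseteq P$ such that $h\sim\nu$ errs on all of $Y$ with probability at least $3^{-|Y|}$. The empty set qualifies, and necessarily $|Y|\le s\le\mathit{OPT}$. Output $\nu$ conditioned on erring on all of $Y$. On $P\setminus Y$ its error probability is below 1/3, by maximality. Outside $P$ it is at most $3^{|Y|}3^{-T-1}\le1/3$. So the margin is at least 1/3 outside $Y$. ∎

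## 5. Complementing negative results

Both constructions use a small *core*, on which every hypothesis makes many errors, and *veto points*, with which a player rules out hypotheses. All labels are $+1$. We first explain how a booster yields a decision protocol.

**Observation 5.1.** *Suppose that a $(\theta,c)$-booster under the promise $\mathit{OPT}\le T$ costs $C$ bits. For every $B$, the following cases can be distinguished with error at most 1/3 using $C+O(k)$ bits:*

- *Yes: $\mathit{OPT}\le T$ and $c\cdot\mathit{OPT}\le B$.*
- *No: every vote has more than $B$ $\theta$-outliers in some $S_i$.*

*Proof.* Run the booster, and reject if it exceeds $C$ bits or some player fails to output a vote. Each player announces whether her vote has at most $B$ outliers in her own sample. She also announces a two-bit hash of the vote, computed with public randomness. Accept if all answers are positive and all hashes agree.

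A yes input is accepted with probability at least 2/3. A no input is accepted only if two different votes have the same hash, which happens with probability at most 1/4. ∎

### 5.1 Below the threshold

Theorem 2.3 follows from a quantitative statement.

**Theorem 5.2.** *Let $\theta,p,\eta\in(0,1)$ and $k\ge2$ satisfy*
$$p(1+\theta)+2\eta p+\frac2k<2\theta.\tag{1}$$
*Put $a=\eta^3p^2T/3$ and $N=\lfloor e^{a/2}/8\rfloor$, and assume $N\ge2$. There is a negation-closed class of $2N$ hypotheses, on a domain of size $N\le n\le T+e^{2T}$, with the following property. If*
$$c\le\frac{1-\eta p}{1-p+\eta p},\tag{2}$$
*then every $k$-player $(\theta,c)$-booster under the promise $\mathit{OPT}\le T$ costs $\Omega(N/k)-O(k)$ bits on samples of size at most $T+kTe^{2T}$.*

The core is $K=[T]$. Hypothesis number $\sigma\in[N]$ will be right on a set $R_\sigma\subseteq K$ of density about $p$. For a nonempty $R\subseteq K$, call $\sigma$ *atypical for $R$* if
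$$\left|\frac{|R\cap R_\sigma|}{|R|}-p\right|>\eta p.$$
Let $L=\lceil2T/a\rceil$.

**Lemma 5.3.** *There are sets $R_1,\dots,R_N\subseteq K$ such that:*

1. *No index is atypical for $K$.*
2. *For every $R\subseteq K$ with $|R|\ge\eta pT$, fewer than $L$ indices are atypical for $R$.*

*Proof.* Put each point in each $R_\sigma$ independently with probability $p$. Fix $R$ with $|R|\ge\eta pT$. By the Chernoff bound, each index is atypical for $R$ with probability at most $2e^{-\eta^2p|R|/3}\le2e^{-a}$, independently of the other indices.

The first property thus fails with probability at most $2Ne^{-a}\le e^{-a/2}/4\le1/4$. The second fails with probability at most
$$2^T\binom NL(2e^{-a})^L\le2^T\big(e^{-a/2}/4\big)^L\le\frac14.\qquad∎$$

*Proof of Theorem 5.2.*

**The class.** The domain consists of $K$ and a veto point $v_A$ for every $A\subseteq[N]$ with $|A|\le L$, including $A=\emptyset$. The number of veto points is at most $(N+1)^L\le e^{aL/2}\le e^{2T}$. Define $h_\sigma$ by
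$$h_\sigma(x)=+1\iff x\in R_\sigma\quad(x\in K),\qquad\quad h_\sigma(v_A)=-1\iff\sigma\in A,$$
and let $\mathcal H=\{\pm h_\sigma:\sigma\in[N]\}$.

**The reduction.** Let $X_1,\dots,X_k$ be a disjointness instance. Player $i$ takes $T$ copies of $(v_A,+1)$ for every veto point with $A\cap X_i=\emptyset$. Player 1 also takes one copy of $(x,+1)$ for every $x\in K$. We verify the two cases of Observation 5.1 with $B=(1-\eta p)T$.

**Yes instances.** If $\sigma$ belongs to every $X_i$, then $h_\sigma$ is right on all veto examples. By Lemma 5.3, $\mathit{OPT}\le(1-p+\eta p)T\le T$. By (2), $c\cdot\mathit{OPT}\le B$.

**No instances.** Suppose that the $X_i$ are pairwise disjoint, and that some vote has at most $B$ outliers in each $S_i$. Write its function as $F=\sum_\sigma w_\sigma h_\sigma$ with $\sum_\sigma|w_\sigma|\le1$, and put $W=\sum_\sigma w_\sigma$. The total negative weight satisfies
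$$\sum_{\sigma:\,w_\sigma<0}|w_\sigma|\le\frac{1-W}2.\tag{3}$$

Since $B<T$, no veto example is an outlier. Write $w(A)=\sum_{\sigma\in A}w_\sigma$, so that $F(v_A)=W-2w(A)$. Then
$$w(A)\le\frac{W-\theta}2\quad\text{whenever some player holds }v_A.\tag{4}$$

Let $R=\{x\in K:F(x)\ge\theta\}$. We have $|R|\ge T-B=\eta pT$. Let $D$ be the set of indices that are atypical for $R$ and have positive weight. By Lemma 5.3, $|D|<L$.

The sets $X_i$ are pairwise disjoint, so $w(D\cap X_i)\le1/k$ for some $i$. This player holds the veto point of $D\setminus X_i$. Hence (4) gives
$$w(D)\le\frac{W-\theta}2+\frac1k.\tag{5}$$

Put $\alpha_\sigma=|R\cap R_\sigma|/|R|$, and consider $\sum_\sigma w_\sigma(\alpha_\sigma-p)$. The indices that are not atypical contribute at most $\eta p$. The indices in $D$ contribute at most $(1-p)w(D)$. Each atypical index of negative weight contributes at most $p|w_\sigma|$. Using (3) and (5),
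$$\begin{aligned}
\theta\le\frac1{|R|}\sum_{x\in R}F(x)&=(2p-1)W+2\sum_\sigma w_\sigma(\alpha_\sigma-p)\\
&\le(2p-1)W+2\eta p+(1-p)(W-\theta)+\frac2k+p(1-W)\\
&=p-(1-p)\theta+2\eta p+\frac2k.
\end{aligned}$$
Rearranging gives $2\theta\le p(1+\theta)+2\eta p+2/k$, contrary to (1).

Observation 5.1 and Theorem 3.2 now give the lower bound. ∎

*Proof of Theorem 2.3.* At $p=\frac{2\theta}{1+\theta}$ we have $\frac1{1-p}=c^*(\theta)$. So we can fix a positive $p<\frac{2\theta}{1+\theta}$ with $\frac1{1-p}>c$. Conditions (1) and (2) then hold for a small enough $\eta$ and a large enough $k$, both independent of $T$. Theorem 5.2 applies with $N=2^{\Theta(T)}$ and $d\le\log_2(2N)$. ∎

*Proof of Corollary 2.4.* Choose $\theta'\in(0,\theta)$ with $c<c^*(\theta')$, and use the hard class for $(\theta',c)$. Suppose that the marking has succeeded, and let $\nu^*$ have margin at least $\theta$ on the unmarked examples.

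Run the procedure of Theorem 3.1 with $\epsilon=(\theta-\theta')/2$. In round $j$, if $\nu_j$ has no unmarked $\theta'$-outlier, output it. Otherwise broadcast one such outlier, and let $\ell_j(h)$ indicate whether $h$ errs on it. In that case
$$\ell_j(\nu_j)>\frac{1-\theta'}2\ge\ell_j(\nu^*)+\epsilon.$$
By Theorem 3.1, this cannot happen in all $J$ rounds. We obtain a $(\theta',c)$-booster at an additional cost of $O(kd\log^2n)=\mathsf{poly}(T)$ bits, and Theorem 2.3 applies. ∎

### 5.2 The optimal margin

For $c=1$, two players suffice, and every code of large distance gives a lower bound.

**Lemma 5.4.** *Let $q\ell\le T$, and let $\mathcal C\subseteq[q]^\ell$ be a code with $N\ge2$ words, any two of which agree in fewer than $\theta\ell$ positions. There is a class of $N$ hypotheses on at most $T+N$ points with the following property. Every two-player $(\theta,1)$-booster under the promise $\mathit{OPT}\le T$ costs $\Omega(N)-O(1)$ bits on samples of size at most $T+2TN$.*

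*Proof.* The core is $[\ell]\times[q]$, and there is a veto point $v_\sigma$ for each $\sigma\in\mathcal C$. On the core, $h_\sigma$ equals $+1$ exactly on the graph $\{(j,\sigma_j):j\in[\ell]\}$. Among the veto points, it equals $-1$ exactly on $v_\sigma$.

Given $X_1,X_2\subseteq\mathcal C$, player $i$ takes $T$ copies of $(v_\sigma,+1)$ for each $\sigma\notin X_i$. Player 1 also takes every core point once, with label $+1$. We apply Observation 5.1 with $B=\ell(q-1)<T$.

If $\sigma\in X_1\cap X_2$, then $\mathit{OPT}\le E_S(h_\sigma)=B$.

Now let $X_1$ and $X_2$ be disjoint, and suppose that $\nu$ has at most $B$ outliers in each part. Every veto point occurs $T$ times in some part, so none is an outlier. Hence $\nu(h_\sigma)<1/2$ for all $\sigma$.

There is also a set $R$ of exactly $\ell$ core points that are not outliers. Let $\alpha_\sigma$ be the fraction of $R$ that lies on the graph of $\sigma$. Averaging over $R$ gives
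$$\sum_\sigma\nu(h_\sigma)\alpha_\sigma\ge\frac{1+\theta}2.$$
Let $\alpha_\tau\ge\alpha_{\tau'}$ be the two largest of these fractions. The graphs of $\tau$ and $\tau'$ share fewer than $\theta\ell$ points, so $\alpha_\tau+\alpha_{\tau'}<1+\theta$. Since $\nu(h_\tau)<1/2$,
$$\sum_\sigma\nu(h_\sigma)\alpha_\sigma\le\nu(h_\tau)\alpha_\tau+(1-\nu(h_\tau))\alpha_{\tau'}\le\frac{\alpha_\tau+\alpha_{\tau'}}2<\frac{1+\theta}2.$$
This is a contradiction, and Theorem 3.2 completes the proof. ∎

*Proof of Theorem 2.6(2).* In Lemma 5.4 we always have $N\le q^\ell\le2^T$, so $d,\log n,\log m=O(T)$. We use the larger of two codes.

**A Reed–Solomon code.** Let $q=\ell$ be the power of two in $(\sqrt T/2,\sqrt T]$. Since $T\ge4$, we have $q\ge T^{1/4}$. Take the evaluation vectors of all polynomials over $\mathbb F_q$ of degree less than $\lceil\theta q\rceil$. Any two agree in fewer than $\theta q$ positions, and
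$$N=q^{\lceil\theta q\rceil}\ge T^{\theta\sqrt T/8}.$$

**A Gilbert–Varshamov code.** Let $q=\lceil2e/\theta\rceil\le6/\theta$ and $\ell=\lfloor T/q\rfloor$. If $\ell=0$, then $2^{\theta^2T/6}<2$ and there is nothing to prove. Otherwise let $u=\lceil\theta\ell\rceil$. The fraction of words that agree with a given word in at least $u$ positions is at most
$$\binom\ell uq^{-u}\le\Big(\frac{e\ell}{uq}\Big)^u\le2^{-u}.$$
Choosing words greedily gives $N\ge2^u\ge2^{\theta^2T/6-1}$. ∎

The first code is informative even in bounded VC dimension. Take $T=q^2$ and $\theta=j/q$ for a fixed integer $j$. A shattered set contains at most one veto point. It contains at most $j$ core points, because $j$ values determine the polynomial. So a class of VC dimension at most $j+1$ requires $\Omega(T^{j/2})$ bits at margin $j/\sqrt T$, while $\log n$ and $\log m$ are $O(\log T)$.

## 6. Suggestions for future research

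**A fixed number of players.** In Theorem 2.3, the number of players grows as $c$ approaches $c^*(\theta)$. What is the threshold factor for two players?

**The exact exponent.** The exponents in Theorem 2.6 differ by a factor of $\log(1/\theta)$, much like the classical bounds for cover-free families. By Lemma 5.4, a better protocol would imply upper bounds on the size of codes.

**The price of not memorizing.** With a lookup table, the reduction to semi-agnostic learning described by Filmus et al. makes the dependence on $\mathit{OPT}$ additive. Theorem 2.5 pays the product $d\cdot\mathit{OPT}$. Is this product necessary for a vote when no margin is prescribed?
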